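# Uniqueness Implies a Polynomial Rate: Exact Rates for the Components of Transversal Nonlinear Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

## 1 The Model

Consider the regression model

$$y_\nu=\eta(\boldsymbol g;X_\nu)+\epsilon_\nu,\qquad \nu=1,\dots,n, \tag{1}$$

with covariates in $\Omega=(0,1)^d$, $d\ge2$. The parameter $\boldsymbol g=(\theta,f_1,\dots,f_d,g_1,\dots,g_r)$ consists of a vector $\theta\in\mathbb R^p$, functions $f_i:[0,1]\to\mathbb R^{q_i}$ of single covariates, and real link functions $g_j$ on compact intervals $I_j$. Any of $p,q_i,r$ may be zero, provided one unknown function remains. With $f(x)=(f_1(x_1),\dots,f_d(x_d))$, the regression function is built recursively:

$$z_j=\psi_j(x,\theta,f(x),v_1,\dots,v_{j-1}),\qquad v_j=g_j(z_j),\qquad \eta=\Psi(x,\theta,f(x),v_1,\dots,v_r). \tag{2}$$

Here $\psi_j$ and $\Psi$ are known real analytic functions, and the unknown functions are only finitely smooth. Multiplicative models, varying coefficient models, projection pursuit and nested additive models with unknown links all have this form. The smoothing spline estimate of Ke and Wang (2004a) minimizes the penalized least squares (PLS)

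$$l_{n\lambda}(\boldsymbol g)=\frac1n\sum_{\nu=1}^n(y_\nu-\eta(\boldsymbol g;X_\nu))^2+\lambda J(\boldsymbol g),\qquad J(\boldsymbol g)=\sum_i\int|f_i^{(m)}|^2+\sum_j\int|g_j^{(m)}|^2. \tag{3}$$

Ke and Wang (2004b), following Cox and O'Sullivan (1990) and O'Sullivan (1990), obtain a locally unique root of the estimating equations. They assume that the limiting problem has a unique root and that the inverted linearization controls the Taylor remainders. Entropy arguments give rates for $\eta$ without these assumptions, but a separate stability estimate is then needed to reach the unknown functions (Nickl, van de Geer and Wang, 2020). Horowitz and Mammen (2007) supply it for an additive model with one unknown link, and leave open nested links and repeated covariates. The uniqueness theorems in [21, 22] concern analytic functions and one hidden layer. For singular linearizations there is a well developed parametric theory (Rotnitzky et al., 2000; Watanabe, 2009; Ho and Nguyen, 2019; Yang and Wu, 2026).

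In this paper we determine the possible rates for the components of (2) without assuming that the linearization is injective. We require the truth to have $d+4$ derivatives and to satisfy a first order transversality condition, Assumption A.3. At every such truth we prove the following.

* The components that produce the true regression function form, locally, a finite dimensional real analytic set. The distance to this set satisfies a Hölder estimate with best exponent $1/\ell$, where $\ell$ is rational and either $\ell=1$ or $\ell\ge2$ (Theorem 1).
* If the components are identified, they can be estimated at the rate $n^{-m/(2m+1)}$ when $\ell=1$, and at the rate $n^{-1/(2\ell)}$ when $\ell\ge2$. For $m\ge\lfloor d/2\rfloor+3$, one weighted version of (3) attains these rates without knowledge of $\ell$ (Theorem 2).
* At sufficiently smooth truths these rates are locally minimax (Theorem 3). The unweighted estimate, with the usual order of $\lambda$, also has a polynomial rate, but it can lose a power of $n$ (Example 2).

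Thus uniqueness alone forces a polynomial rate, and no optimal rate lies strictly between the univariate rate and $n^{-1/4}$.

The main obstacle is that $\boldsymbol g\mapsto\eta(\boldsymbol g)$ is not analytic, because unknown functions are composed with one another. We remove the links by treating the $v_j$ as unknown functions of $x$ subject to $dv_j\wedge dz_j=0$. The resulting system is analytic and overdetermined elliptic, so it can be reduced to finite dimensions as in Simon (1983).

Several other ideas are borrowed. The elliptic estimate follows the method of Smith (1970); see Petersen, Smith and Solmon (1979) for sums of ridge functions. Wang (2026) relaxes a differential constraint in PDE inverse problems, for computational purposes. Our weights are designed to give the plug-in property of Bickel and Ritov (2003).

## 2 Some Assumptions

All parameters are at least $C^1$ and satisfy $z_j(\bar\Omega)\subset I_j$. Let $\boldsymbol g_0$ be the truth, and put

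$$\eta_0=\eta(\boldsymbol g_0),\qquad \delta_n=n^{-m/(2m+1)},\qquad s=\lfloor d/2\rfloor+1 .$$

**Assumption A.1** (Observations) The $X_\nu$ are i.i.d. with a density $p_X$ bounded away from zero and infinity on $\Omega$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design.

**Assumption A.2** (Parameter set) Let $m\ge2$, and let $\mathcal H$ be the space of those $\boldsymbol g$ whose functions belong to the Sobolev space $H^m$. Minimization is over a set $\mathcal G\subset\mathcal H$ that contains $\boldsymbol g_0$ and is bounded and relatively closed in the $C^1$ norm. The smoothing parameter satisfies $\lambda\asymp\delta_n^2$.

The derivative of $\eta$ at $\boldsymbol g_0$ in the direction $(\dot\theta,\dot f,\dot g)$ is, by the chain rule,

$$b(x)\cdot\dot\theta+\sum_i\alpha_i(x)\cdot\dot f_i(x_i)+\sum_ja_j(x)\,\dot g_j(z_j(x)). \tag{4}$$

Let $D_j$ be the set of covariates entering the formula for $z_j$. That is, $i\in D_j$ if $\psi_j$ depends on $x_i$, on $f_i$, or on some $v_l$ with $i\in D_l$.

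**Assumption A.3** (Transversality) The functions in $\boldsymbol g_0$ are $C^{d+4}$, and the following hold at $\boldsymbol g_0$.

(i) Each $D_j$ has at least two elements. The functions $a_j$ and $\partial z_j/\partial x_i$, $i\in D_j$, have no zero on $\bar\Omega$. The range of $z_j$ is interior to $I_j$.

(ii) For $j\ne l$, the gradients $\nabla z_j$ and $\nabla z_l$ are nowhere parallel on $\bar\Omega$.

(iii) For each $i$ and each $t\in[0,1]$, the $q_i$ entries of $\alpha_i$ are linearly independent functions on the slice $x_i=t$.

When there are no links, only (iii) remains. For instance, the multiplicative model $f_{11}(x_1)+e^{f_{12}(x_1)}f_2(x_2)$ satisfies (iii) whenever $f_2$ is not constant. Projection pursuit satisfies (i)–(iii) when its directions are nonparallel and have no zero entries. The model with a repeated covariate singled out by Horowitz and Mammen (2007, Section 4),

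$$g_3\big[g_1(f_{11}(x_1)+f_2(x_2))+g_2(f_{12}(x_1)+f_3(x_3))\big],$$

satisfies them when all the functions have positive derivatives and $g_1$ is affine on no interval. Two links with a common argument are excluded by (ii). Assumption A.3 implies neither identifiability nor injectivity of (4).

A link matters only on the range of its argument. We therefore estimate the *state*

$$w(\boldsymbol g)=(\theta,f_1,\dots,f_d,v_1,\dots,v_r),$$

where $v_j=g_j(z_j)$ is regarded as a function of $x$. Write $w_0=w(\boldsymbol g_0)$. A state is *transversal* if it comes from a parameter satisfying A.3. The *identified set* is

$$\mathcal Z=\{w(\boldsymbol g):\boldsymbol g\in C^1,\ \eta(\boldsymbol g)=\eta_0\}.$$

For an integer $k$, let $H^k$ be the usual Sobolev space, with $H^{-k}=(H_0^k)^*$ for $k>0$. Define the Hilbert spaces

$$\mathcal X^k=\mathbb R^p\times\prod_iH^k(0,1)^{q_i}\times\prod_j\{v\in H^k(\Omega):\partial_iv=0\text{ for }i\notin D_j\},$$

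$$\mathcal Y^k=H^k(\Omega)\times\prod_jH^{k-1}(\Omega;\Lambda^2),$$

where $\Lambda^2$ denotes two-forms. We write $\|\cdot\|_k$ for the norm of $H^k$, $\mathcal X^k$ or $\mathcal Y^k$, and "dist" for distance in $\mathcal X^0$.

By the recursion (2), on $C^1$-bounded sets $\|w(\boldsymbol g)-w_0\|_0$ is equivalent to the sum of $|\theta-\theta_0|$, the $L_2$ errors of the $f_i$, and the $L_2(\Omega)$ errors of the $g_j$ evaluated at their true arguments. Constants below may depend on $\boldsymbol g_0$.

## 3 Linearizations

In this section and the next we assume only A.3. Fix an integer $S\ge d+3$ such that $\boldsymbol g_0\in C^{S+1}$. Then $S\ge2s+1$ and $\mathcal X^S\subset C^{S-s}\subset C^{s+1}$.

For any $w=(\theta,f,v)$, whether or not it is a state, put $z_j(w)=\psi_j(x,w)$ and

$$F(w)=\Big(\Psi(x,w)-\eta_0,\ \big(dv_j\wedge dz_j(w)\big)_{j\le r}\Big).$$

For a state,

$$F(w(\boldsymbol g))=(\eta(\boldsymbol g)-\eta_0,\,0). \tag{5}$$

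The map $F:\mathcal X^S\to\mathcal Y^S$ is real analytic near $w_0$. Indeed, Cauchy's estimates give $\Psi(x,w_0(x)+\xi)=\sum_\gamma c_\gamma(x)\xi^\gamma$ with $\|c_\gamma\|_{C^S}\le C^{|\gamma|+1}$, and likewise for $\psi_j$. Both $H^S(\Omega)$ and $H^{S-1}(\Omega)$ are Banach algebras, so these series converge in norm and the wedge product is a bounded bilinear map.

Let $A=F'(w_0)$. For $\dot w=(\dot\theta,\dot f,\dot v)$ put $\dot z_j=\partial_w\psi_j\,\dot w$ and $u_j=\dot v_j-g_j'(z_j)\dot z_j$, with all coefficients evaluated at the truth. The substitution $\dot w\mapsto(\dot\theta,\dot f,u)$ is triangular with $C^S$ coefficients, so it is an automorphism of $\mathcal X^k$ for $|k|\le S$. In these variables

$$A\dot w=\Big(b\cdot\dot\theta+\sum_i\alpha_i\cdot\dot f_i+\sum_ja_ju_j,\ \big(d(u_j\,dz_j)\big)_j\Big). \tag{6}$$

We use two facts about Sobolev spaces of any integer order. The first is the theorem of Nečas (see Amrouche and Girault, 1994). On a bounded Lipschitz domain, if $u$ and $\nabla u$ belong to $H^{k-1}$, then $u\in H^k$ and

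$$\|u\|_k\le C(\|\nabla u\|_{k-1}+\|u\|_{k-1}). \tag{7}$$

The second is that for $c\in C^{|k|}(\bar\Omega)$,

$$\|cu\|_k\le C\|c\|_\infty\|u\|_k+C_c\|u\|_{k-1}, \tag{8}$$

where $C$ does not depend on $c$. For $k\ge0$ this is Leibniz's rule. For $k<0$, write $u=\sum_{|\gamma|\le|k|}\partial^\gamma U_\gamma$ with $U_\gamma\in L_2$ depending boundedly and linearly on $u$. The map $u\mapsto cu-\sum\partial^\gamma(cU_\gamma)$ is bounded into $H^{k+1}$, hence compact on $H^k$, and Ehrling's lemma gives (8).

**Lemma 1** *For $-s\le k\le S$ and $\dot w\in\mathcal X^k$,*

$$\|\dot w\|_k\le C(\|A\dot w\|_k+\|\dot w\|_{k-1}). \tag{9}$$

*Moreover, if $\dot w\in\mathcal X^{-s}$ and $A\dot w\in\mathcal Y^S$, then $\dot w\in\mathcal X^S$.*

[Proof] Let $N=\|A\dot w\|_k+\|\dot w\|_{k-1}$. Clearly $|\dot\theta|\le N$.

*Step 1: the functions $\dot f_i$.* Write $x=(t,y)$ with $t=x_i$. By A.3(iii) and compactness, there is a smooth $\beta(y)\ge0$, compactly supported in $(0,1)^{d-1}$, such that $\Gamma(t)=\int\beta\alpha_i\alpha_i^Tdy$ is invertible on $[0,1]$. Multiply the first entry of (6) by $\beta\Gamma^{-1}\alpha_i$ and integrate in $y$. Up to terms with $H^k$ norm at most $CN$, this expresses $\dot f_i$ as a sum of terms

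$$G(t)=\int\chi(t,y)U(t,y)\,dy .$$

Here $\chi\in C^S$ is compactly supported in $y$, and $U$ is either an entry of some $\dot f_l$, $l\ne i$, or some $u_j$.

In the first case $\partial_tU=0$. In the second, choose $l\in D_j\setminus\{i\}$. One entry of $d(u_jdz_j)$ is $V=\partial_lz_j\,\partial_tU-\partial_tz_j\,\partial_lU$. Solving for $\partial_tU$ and integrating by parts in $y$, we find

$$G'=\int\Big\{\Big[\partial_t\chi-\partial_l\Big(\chi\frac{\partial_tz_j}{\partial_lz_j}\Big)\Big]U+\frac{\chi}{\partial_lz_j}V\Big\}dy .$$

In both cases $\|G'\|_{k-1}+\|G\|_{k-1}\le CN$. For negative orders, the integrals are defined by duality, using the compact support of $\chi$ in $y$. By (7), $\|\dot f_i\|_k\le CN$. It follows that $\|\sum a_ju_j\|_k\le CN$.

*Step 2: the functions $u_j$.* It remains to show that for all $u\in H^k(\Omega)^r$,

$$\|u\|_k\le C\Big(\Big\|\sum_ja_ju_j\Big\|_k+\sum_j\|d(u_jdz_j)\|_{k-1}+\|u\|_{k-1}\Big). \tag{10}$$

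Call the bracket $N'$. Suppose first that the $a_j$ and $\zeta_j=\nabla z_j$ are constant. Then every derivative of $u_l$ in a direction orthogonal to $\zeta_l$ has $H^{k-1}$ norm at most $CN'$.

Fix $j$. By A.3(ii) there are vectors $\xi_1,\dots,\xi_r$ with $\zeta_j\cdot\xi_l=1$ for all $l$ and $\zeta_l\cdot\xi_l=0$ for $l\ne j$. Applying $\partial_{\xi_1}\cdots\partial_{\xi_r}$ to $\sum a_lu_l$ gives

$$\|\partial_{\xi_1}\cdots\partial_{\xi_r}u_j\|_{k-r}\le CN'.$$

Every derivative of order $r$ is a linear combination of this one and of derivatives containing a direction orthogonal to $\zeta_j$. Thus $\|\nabla^ru_j\|_{k-r}\le CN'$, and $r$ applications of (7) give (10).

For variable coefficients, freeze them at a point of $\bar\Omega$. Apply the constant coefficient estimate to $\beta u$, where $\beta$ is smooth and supported in a small neighbourhood of that point. The differences of the coefficients, cut off to a slightly larger neighbourhood, have small supremum norm, so by (8) their leading contribution can be absorbed. Derivatives of $\beta$ contribute $O(\|u\|_{k-1})$. A finite partition of unity gives (10), and hence (9).

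*Step 3: regularity.* Let $-s\le k<S$, $\dot w\in\mathcal X^k$ and $A\dot w\in\mathcal Y^{k+1}$. For $c\in\bar\Omega$ and small $h>0$, define entrywise

$$T_hu(x)=u((1-h)x+hc),\qquad \Delta_h=(T_h-1)/h .$$

These operators preserve $\mathcal X^k$. Uniformly in $h$, $T_h$ is bounded on each $H^l$ and $\Delta_h$ is bounded from $H^{l+1}$ to $H^l$.

The operator $A$ is multiplication by a $C^S$ matrix $B$, followed by $d$ in the last $r$ entries. We have

$$B\Delta_h\dot w=\Delta_h(B\dot w)-(\Delta_hB)T_h\dot w,\qquad d\Delta_h=\Delta_hd-T_hd,$$

and $\Delta_hB$ is bounded in $C^{S-1}$. Hence $A\Delta_h\dot w$ is bounded in $\mathcal Y^k$. By (9), $\Delta_h\dot w$ is bounded in $\mathcal X^k$, so its distributional limit $(c-x)\cdot\nabla\dot w$ lies in $\mathcal X^k$. Varying $c$ shows that every $\partial_i\dot w$ does too. Then (7) gives $\dot w\in\mathcal X^{k+1}$. Induction on $k$ completes the proof.

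The embedding $\mathcal X^k\subset\mathcal X^{k-1}$ is compact. Lemma 1 therefore shows that $A:\mathcal X^k\to\mathcal Y^k$ has closed range, and that its kernel has finite dimension $\kappa$ and is the same for all $-s\le k\le S$. Choose a bounded linear map $\pi:\mathcal X^{-s}\to\mathbb R^\kappa$ that is bijective on this kernel. Then

$$\|\dot w\|_k\le C(\|A\dot w\|_k+|\pi\dot w|). \tag{11}$$

Next we show that linearizing $F$ costs no derivatives.

**Lemma 2** *Let $k\in\{0,-s\}$. If $w,\tilde w\in\mathcal X^0$ are within $\varepsilon\le1$ of $w_0$ in $C^{|k|+1}$, then*

$$\|F(w)-F(\tilde w)-A(w-\tilde w)\|_k\le C\varepsilon\|w-\tilde w\|_k .$$

[Proof] In the sense of distributions,

$$dv\wedge dz-d\tilde v\wedge d\tilde z=d\big[(v-\tilde v)\,dz-(z-\tilde z)\,d\tilde v\big].$$

Apply the mean value formula to $\Psi$ and the $\psi_j$. Then $F(w)-F(\tilde w)$ is obtained by multiplying $w-\tilde w$ by a matrix and applying $d$ in the last $r$ entries. This matrix is within $C\varepsilon$ of $B$ in $C^{|k|}$, which proves the lemma.

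Let $\Pi$ be the orthogonal projection of $\mathcal Y^S$ onto $A\mathcal X^S$, and let $E=\ker\Pi$. The map $w\mapsto(\Pi F(w),\pi(w-w_0))$ has an invertible derivative at $w_0$. By the analytic inverse function theorem, there is an analytic family $w_t\in\mathcal X^S$, defined for small $t\in\mathbb R^\kappa$ and equal to $w_0$ at $t=0$, such that

$$\pi(w_t-w_0)=t,\qquad \Phi(t):=F(w_t)\in E. \tag{12}$$

We have $\Phi(0)=0$. Also $\Phi'(0)=0$, since its range lies in both $E$ and $A\mathcal X^S$. Although $E$ has infinite dimension, finitely many coordinates control $\Phi$.

**Lemma 3** *There are $e_1,\dots,e_L\in E$ such that $\phi(t)=(\langle e_l,\Phi(t)\rangle)_{l\le L}$ satisfies $|\phi(t)|\asymp\|\Phi(t)\|_S$ near zero. If $t_n\to0$ and $\phi(t_n)\ne0$, then a subsequence of $\Phi(t_n)/|\phi(t_n)|$ converges in norm to a nonzero element of $E$.*

[Proof] The ring of convergent power series is Noetherian. So the ideal generated by all the germs $\langle e,\Phi\rangle$, $e\in E$, is generated by finitely many of them. Take these as the entries of $\phi$.

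For large integers $N$, let $E_N$ be the set of $e\in E$ for which some $c\in\mathbb R^L$ with $|c|\le N$ satisfies

$$|\langle e,\Phi(t)\rangle-c\cdot\phi(t)|\le N|t|\,|\phi(t)|\qquad\text{for }|t|\le1/N .$$

These sets are closed, convex and symmetric, and they cover $E$. By Baire's theorem one of them contains a ball about zero. Taking the supremum over that ball gives $\|\Phi(t)\|_S\le C|\phi(t)|$ and

$$\Big\|\frac{\Phi(t)}{|\phi(t)|}-\frac{\Phi(t')}{|\phi(t')|}\Big\|_S\le C\Big|\frac{\phi(t)}{|\phi(t)|}-\frac{\phi(t')}{|\phi(t')|}\Big|+C(|t|+|t'|).$$

The inequality $|\phi|\le C\|\Phi\|_S$ is immediate. Compactness of the unit sphere of $\mathbb R^L$ completes the proof.

The family $w_t$ was constructed in a strong norm. The next lemma shows that it also describes $F$ in the weak norms in which data are informative.

**Lemma 4** *Let $k\in\{0,-s\}$. For all $w\in\mathcal X^0$ sufficiently close to $w_0$ in $C^{|k|+1}$, and $t=\pi(w-w_0)$,*

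$$\|w-w_t\|_k+|\phi(t)|\le C\|F(w)\|_k . \tag{13}$$

[Proof] By Lemma 2, as $w\to w_0$,

$$F(w)=\Phi(t)+A(w-w_t)+o(\|w-w_t\|_k)\quad\text{in }\mathcal Y^k. \tag{14}$$

Since $\pi(w-w_t)=0$, (11) gives $\|w-w_t\|_k\le C(\|F(w)\|_k+|\phi(t)|)$. It remains to bound $|\phi(t)|$.

Suppose there is a sequence $w\to w_0$ along which $\phi(t)\ne0$ and $\|F(w)\|_k=o(|\phi(t)|)$. Divide (14) by $|\phi(t)|$ and pass to the subsequence of Lemma 3. Then $A(w_t-w)/|\phi(t)|$ converges in $\mathcal Y^k$ to some nonzero $e\in E$. The range is closed, so $e=A\dot w$ with $\dot w\in\mathcal X^k$. By Lemma 1, $\dot w\in\mathcal X^S$. Thus $e\in E\cap A\mathcal X^S=\{0\}$. This contradiction proves (13).

## 4 Uniqueness and Stability

The point $w_t$ need not be a state. We first show that it is within $O(|\phi(t)|)$ of one.

**Lemma 5** *For small $t$ there are parameters $\boldsymbol g_t$, converging to $\boldsymbol g_0$ in $C^{S-s}$ as $t\to0$, such that*

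$$\|w(\boldsymbol g_t)-w_t\|_\infty+\|\eta(\boldsymbol g_t)-\eta_0\|_\infty\le C|\phi(t)| .$$

[Proof] Take $\theta$ and $f$ from $w_t$. Fix $j$, let $v$ be the entry $v_j$ of $w_t$, and let $z=z_j(w_t)$. Both depend only on the coordinates in $D_j$, and we work in the cube of those coordinates. After reflections, A.3(i) shows that all partial derivatives of $z$ are bounded below by a positive constant.

Let $\gamma(\tau)=(\tau,\dots,\tau)$. Then $z\circ\gamma$ is a diffeomorphism of $[0,1]$ onto the range of $z$. On that range define the $j$th link of $\boldsymbol g_t$ by

$$g=v\circ\gamma\circ(z\circ\gamma)^{-1}.$$

Its difference from the true link tends to zero in $C^{S-s}$. Extend this difference to $I_j$ by its Taylor polynomials at the two endpoints.

Any point $x$ can be joined to the diagonal point $x'$ of the same level by a path of length at most $d$ inside that level set. Indeed, if $x\ne x'$, monotonicity gives indices with $x_i<x_i'$ and $x_l>x_l'$. Raise $x_i$ and lower $x_l$, keeping $z$ fixed, until one of them reaches its target, and repeat.

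Along this path the derivative of $v$ with respect to arc length is at most $|dv\wedge dz|/|dz|$. Therefore

$$\|v-g(z)\|_\infty\le C\|dv\wedge dz\|_\infty\le C\|\Phi(t)\|_S\le C|\phi(t)| .$$

Induction on $j$ in (2) now bounds $w(\boldsymbol g_t)-w_t$. The bound on $\eta(\boldsymbol g_t)-\eta_0$ follows because $\Psi(x,w_t)-\eta_0$ is the first entry of $\Phi(t)$. The lemma is proved.

**Theorem 1** *Assume A.3, and let $\mathcal Z_0$ be the part of $\mathcal Z$ in a sufficiently small open $C^1$ ball about $w_0$. There is a rational number $\ell\in\{1\}\cup[2,\infty)$ for which the following hold.*

*(a) $\mathcal Z_0$ consists of the points $w_t$ in this ball with $\phi(t)=0$. We have $\ell=1$ if and only if $\phi\equiv0$. In particular, if $\mathcal Z_0=\{w_0\}$, then $\ell=1$ if and only if $\kappa=0$.*

*(b) For all states $w=w(\boldsymbol g)$ sufficiently close to $w_0$ in $C^1$,*

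$$\operatorname{dist}(w,\mathcal Z_0)\le C\|\eta(\boldsymbol g)-\eta_0\|_0^{1/\ell}. \tag{15}$$

*For all states sufficiently close to $w_0$ in $C^{s+1}$,*

$$\operatorname{dist}(w,\mathcal Z_0)\le C\big(\|\eta(\boldsymbol g)-\eta_0\|_0+\|\eta(\boldsymbol g)-\eta_0\|_{-s}^{1/\ell}\big). \tag{16}$$

*(c) If $\ell>1$, every $C^{S-s}$ neighbourhood of $\boldsymbol g_0$ contains a family $\boldsymbol g^\tau$ such that, as $\tau\downarrow0$,*

$$\operatorname{dist}(w(\boldsymbol g^\tau),\mathcal Z_0)\asymp\tau,\qquad \|\eta(\boldsymbol g^\tau)-\eta_0\|_\infty=O(\tau^\ell).$$

[Proof] If $w\in\mathcal Z_0$, then $F(w)=0$, and Lemma 4 gives $w=w_t$ with $\phi(t)=0$. Conversely, if $\phi(t)=0$, Lemma 5 shows that $w_t\in\mathcal Z$.

Let $Z$ be the zero set of $\phi$ in a small closed ball. If $\phi\equiv0$, which includes the case $\kappa=0$, set $\ell=1$. Otherwise consider

$$\mu(\varepsilon,\tau)=\min\{|\phi(t)|:|t|\le\varepsilon,\ \operatorname{dist}(t,Z)=\tau\}.$$

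For each small $\varepsilon$, this is defined and positive for small $\tau>0$. It is a globally subanalytic function. For such a function, $\mu(\varepsilon,\tau)\sim c_\varepsilon\tau^{\ell_\varepsilon}$ as $\tau\downarrow0$, where $c_\varepsilon>0$ and the exponents $\ell_\varepsilon$ are rational and take only finitely many values (Miller, 1994). As $\ell_\varepsilon$ is monotone in $\varepsilon$, it equals a constant $\ell$ for small $\varepsilon$. In either case we have the Łojasiewicz inequality

$$\operatorname{dist}(t,Z)^\ell\le C|\phi(t)|\qquad\text{near }t=0. \tag{17}$$

If $\phi\not\equiv0$, its lowest homogeneous part has degree $q\ge2$, because $\Phi'(0)=0$. Choose a direction $\xi$ in which that part is nonzero. Near the origin, a cone about $\xi$ contains no zero of $\phi$ other than $0$. Hence $\operatorname{dist}(\tau\xi,Z)\asymp\tau$ and $|\phi(\tau\xi)|\asymp\tau^q$, so $\ell\ge q\ge2$. This proves (a).

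For (b), put $t=\pi(w-w_0)$ and let $t^*$ be a nearest point of $Z$. Since $|t^*|\le2|t|$, we have $w_{t^*}\in\mathcal Z_0$. By (17),

$$\operatorname{dist}(w,\mathcal Z_0)\le\|w-w_t\|_0+C|t-t^*|\le\|w-w_t\|_0+C|\phi(t)|^{1/\ell}.$$

Now use (5) and (13). Taking $k=0$ for both terms gives (15). Taking $k=0$ for the first term and $k=-s$ for the second gives (16).

For (c), fix a small $\varepsilon$, let $t(\tau)$ attain $\mu(\varepsilon,\tau)$, and put $\boldsymbol g^\tau=\boldsymbol g_{t(\tau)}$. By (12), the map $t\mapsto w_t$ is bi-Lipschitz into $\mathcal X^0$, so $\operatorname{dist}(w_{t(\tau)},\mathcal Z_0)\asymp\tau$. The errors in Lemma 5 are $O(\tau^\ell)=o(\tau)$. This proves Theorem 1.

By (b) and (c), $\ell$ is the smallest number in $[1,\infty)$ for which (15) holds. It therefore depends only on the model and on $w_0$, and not on $S$ or $\pi$. We call it the *exponent* of $w_0$.

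## 5 Existence and Rates of Convergence

In (16) the power $1/\ell$ falls only on a weak norm, in which $\eta_0$ can be estimated at the rate $n^{-1/2}$. We modify (3) to exploit this.

Let $K$ be the reproducing kernel of $H^s(\Omega)$, which is bounded since $s>d/2$. Write $K_x=K(x,\cdot)$. Let $\omega\in\mathbb R^n$ minimize the quadratic function

$$\Big\|\sum_\nu\omega_\nu K_{X_\nu}-\int_\Omega K_x\,dx\Big\|_s^2+\sum_\nu\omega_\nu^2. \tag{18}$$

Define

$$l^*_{n\lambda}(\boldsymbol g)=l_{n\lambda}(\boldsymbol g)+n\lambda\|M(\boldsymbol g)\|_s^2,\qquad M(\boldsymbol g)=\sum_\nu\omega_\nu\big(y_\nu-\eta(\boldsymbol g;X_\nu)\big)K_{X_\nu}. \tag{19}$$

This is a penalized weighted least squares criterion. Its weight matrix depends only on the design and on $\lambda$.

**Theorem 2** *Assume A.1 and A.2. Suppose that every $\boldsymbol g\in\mathcal G$ with $\eta(\boldsymbol g)=\eta_0$ has a transversal state of exponent at most $\ell$. Then (3) and (19) have minimizers over $\mathcal G$, and the following hold.*

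*(a) The state $\hat w$ of any minimizer of (3) satisfies $\operatorname{dist}(\hat w,\mathcal Z)=O_p(\delta_n^{1/\ell})$.*

*(b) If $m\ge s+2$, the state $\hat w$ of any minimizer of (19) satisfies*

$$\operatorname{dist}(\hat w,\mathcal Z)=O_p\big(n^{-m/(2m+1)}+n^{-1/(2\ell)}\big).$$

*In particular, if $\mathcal Z=\{w_0\}$ and A.3 holds, these bounds apply to $\|\hat w-w_0\|_0$, with $\ell$ the exponent of $w_0$.*

[Proof] For $R\ge1$, the set $\mathcal G_R=\{\boldsymbol g\in\mathcal G:J(\boldsymbol g)\le R^2\}$ is compact in $C^{m-1}$. On it the residuals are continuous and $J$ is lower semicontinuous. Hence minimizers exist. We treat a minimizer $\hat{\boldsymbol g}$ of (19). For (3), omit the terms involving $M$.

The choice $\omega_\nu=1/(np_X(X_\nu))$ gives (18) an expectation of order $1/n$. So the minimum of (18) is $O_p(1/n)$. Since $\omega$ is independent of the errors, it follows that

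$$\|M(\boldsymbol g_0)\|_s=O_p(n^{-1/2}),\qquad \sup_{\|\varphi\|_s\le1}\Big|\sum_\nu\omega_\nu\varphi(X_\nu)-\int_\Omega\varphi\Big|=O_p(n^{-1/2}). \tag{20}$$

The next step is the usual entropy argument (van de Geer, 2000). Write $u_{\boldsymbol g}=\eta(\boldsymbol g)-\eta_0$, and let $|\cdot|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. On $\mathcal G$ the map $\eta$ is Lipschitz for the supremum norms. By Birman and Solomjak (1967), the class $\{u_{\boldsymbol g}:\boldsymbol g\in\mathcal G_R\}$ therefore has $\varepsilon$-entropy at most $C(R/\varepsilon)^{1/m}$ in that norm. Dudley's bound gives

$$E\sup\{|\langle\epsilon,u_{\boldsymbol g}\rangle_n|:\boldsymbol g\in\mathcal G_R,\ |u_{\boldsymbol g}|_n\le R\delta_n\}\le CR\delta_n^2 .$$

Put $R(\boldsymbol g)^2=1+J(\boldsymbol g)+|u_{\boldsymbol g}|_n^2/\delta_n^2$. Summing over dyadic values of $R$ yields

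$$\sup_{\boldsymbol g\in\mathcal G}\frac{|\langle\epsilon,u_{\boldsymbol g}\rangle_n|}{R(\boldsymbol g)^{3/2}}=O_p(\delta_n^2).$$

The inequality $l^*_{n\lambda}(\hat{\boldsymbol g})\le l^*_{n\lambda}(\boldsymbol g_0)$ and (20) now give

$$R(\hat{\boldsymbol g})^2+n\|M(\hat{\boldsymbol g})\|_s^2\le O_p(1)\big(1+R(\hat{\boldsymbol g})^{3/2}\big).$$

Thus $J(\hat{\boldsymbol g})=O_p(1)$, $|u_{\hat{\boldsymbol g}}|_n=O_p(\delta_n)$ and $\|M(\hat{\boldsymbol g})\|_s=O_p(n^{-1/2})$.

For fixed $R$, the class above has a $\delta_n$-net with at most $\exp(Cn\delta_n^2)$ elements. For each element $u$, Bernstein's inequality gives $P(|u|_n^2<Eu^2/2)\le\exp(-cnEu^2)$. Take a union bound over the elements for which $Eu^2$ exceeds a large multiple of $\delta_n^2$. With probability tending to one, $\|u_{\boldsymbol g}\|_0\le C(|u_{\boldsymbol g}|_n+\delta_n)$ on $\mathcal G_R$. Hence

$$\|u_{\hat{\boldsymbol g}}\|_0=O_p(\delta_n). \tag{21}$$

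Suppose now that $m\ge s+2$. Uniformly over $\|\varphi\|_s\le1$,

$$\sum_\nu\omega_\nu u_{\hat{\boldsymbol g}}(X_\nu)\varphi(X_\nu)=\langle M(\boldsymbol g_0)-M(\hat{\boldsymbol g}),\varphi\rangle_{H^s}=O_p(n^{-1/2}).$$

Also $\|u_{\hat{\boldsymbol g}}\varphi\|_s\le C\|u_{\hat{\boldsymbol g}}\|_{C^s}=O_p(1)$. By (20) the sum may be replaced by the integral, so

$$\|u_{\hat{\boldsymbol g}}\|_{-s}=O_p(n^{-1/2}). \tag{22}$$

Finally, the set $\{\boldsymbol g\in\mathcal G_R:u_{\boldsymbol g}=0\}$ is compact in $C^{m-1}$. Cover it by finitely many open sets on which Theorem 1(b) applies. On the rest of $\mathcal G_R$, $\|u_{\boldsymbol g}\|_0$ is bounded below. So (15), and also (16) when $m\ge s+2$, hold throughout $\mathcal G_R$, with $\mathcal Z$ in place of $\mathcal Z_0$ and a constant depending on $R$. Inserting (21) and (22) proves Theorem 2.

When $\mathcal Z=\{w_0\}$, Lemma 4 gives two further conclusions. First, both estimates lie within $O_p(\delta_n)$ of the fixed $\kappa$-dimensional manifold $\{w_t\}$, so only finitely many coordinates converge slowly. Second, if $\kappa=0$ and $m\ge s+2$, then (13) with $k=-s$ shows that the minimizer of (19) estimates $\theta$ at the rate $n^{-1/2}$.

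We turn to lower bounds. A singular identified point can be a limit of unidentified points, as $t=0$ is for the map $t\mapsto t^2$. Optimality is therefore stated on shrinking neighbourhoods. Put

$$r_n=\begin{cases}n^{-m/(2m+1)},&\ell=1,\\ n^{-1/(2\ell)},&\ell\ge2,\end{cases}\qquad \mathcal B_n=\{\boldsymbol g:\|\boldsymbol g-\boldsymbol g_0\|_{\mathcal H}\le\varepsilon,\ \|\eta(\boldsymbol g)-\eta_0\|_0\le r_n^\ell\},$$

where $\ell$ is the exponent of $w_0$ and $\varepsilon>0$ is small and fixed.

**Theorem 3** *Assume A.1 and A.3, and let $\boldsymbol g_0\in C^{m+s+1}$ with $m\ge2$.*

*(a) If $\ell\ge2$, then for large $n$ there is $\boldsymbol g^{(n)}\in\mathcal B_n$ with $\operatorname{dist}(w(\boldsymbol g^{(n)}),\mathcal Z_0)\asymp r_n$, such that the laws of the data under $\boldsymbol g^{(n)}$ and $\boldsymbol g_0$ are within $1/2$ in total variation.*

*(b) If $\mathcal Z=\{w_0\}$, then for some $c>0$,*

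$$\liminf_{n\to\infty}\ \inf_{\tilde w}\ \sup_{\boldsymbol g\in\mathcal B_n}P_{\boldsymbol g}\big(\|\tilde w-w(\boldsymbol g)\|_0\ge cr_n\big)>0,$$

*where the infimum is over all estimates. If in addition A.2 holds, $\mathcal B_n\subset\mathcal G$ and $m\ge s+2$, then the minimizer of (19) has error $O_p(r_n)$ uniformly over $\mathcal B_n$.*

[Proof] Take $S=\max(d+3,m+s)$, so that the family in Theorem 1(c) can be placed within $\varepsilon$ of $\boldsymbol g_0$ in $\mathcal H$. Let $\boldsymbol g^{(n)}=\boldsymbol g^\tau$ with $\tau=cn^{-1/(2\ell)}$. The Kullback–Leibler divergence between the two laws is at most $Cn\tau^{2\ell}=Cc^{2\ell}$. For small $c$, Pinsker's inequality gives (a). The two-point argument then gives the lower bound in (b) when $\ell\ge2$.

When $\ell=1$, choose one scalar unknown function and an interval on which the density of its argument is bounded below. Add to this function arbitrary subsets of $N\asymp n^{1/(2m+1)}$ disjoint smooth bumps in that interval, with width of order $1/N$ and height $cN^{-m}$. This leaves its argument unchanged.

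For small $c$, the resulting parameters lie in $\mathcal B_n$, and their divergences from $\boldsymbol g_0$ are at most $Cc^2N$. By the Varshamov–Gilbert bound, at least $2^{N/8}$ of them have states separated by a multiple of $N^{-m}$. Fano's inequality gives the lower bound (Tsybakov, 2009, Chapter 2).

For the upper bound, (21) and (22) hold uniformly over true parameters in $\mathcal G$ with bounded $J$. By the triangle inequality, uniformly over $\mathcal B_n$,

$$\|\eta(\hat{\boldsymbol g})-\eta_0\|_0=O_p(\delta_n),\qquad \|\eta(\hat{\boldsymbol g})-\eta_0\|_{-s}=O_p(r_n^\ell).$$

By (16) on $\mathcal G_R$, both $\hat w$ and $w(\boldsymbol g)$ are within $O_p(r_n)$ of $w_0$. This proves Theorem 3.

## 6 Some Examples

**Example 1** (Two curves observed through their distances) Let

$$\eta=|f_1(x_1)-f_2(x_2)|^2,$$

where $f_1$ and $f_2$ are unknown plane curves, such as the positions of sources and receivers. Suppose the true curves $P$ and $Q$ are smooth, nonconstant and lie on the unit circle. Neither lies on a line, so A.3 holds. We show that $\mathcal Z_0$ consists of rigid motions of $w_0$ and that $\ell=2$.

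The linearization is $A(h_1,h_2)=2(P-Q)\cdot(h_1-h_2)$. Suppose it equals a constant $c$. Taking differences in both variables gives $\Delta P\cdot\Delta h_2+\Delta Q\cdot\Delta h_1=0$. Hence $h_1=BP+a$ and $h_2=-B^TQ+a'$ for a constant matrix $B$ and vectors $a,a'$. Then

$$c/2=\Theta(P)-\Theta(Q),\qquad \Theta(u)=u\cdot Bu+(a-a')\cdot u .$$

So $\Theta$ is constant on an arc, and therefore on the circle. It follows that $c=0$, $a=a'$ and $B=\beta I+\gamma T$, where $T$ is rotation by a right angle. Thus nonzero constants are not in the range of $A$, and $\kappa=4$. The kernel is spanned by the three infinitesimal motions and $(P,-Q)$. The latter is the flex of a bipartite framework on a conic (Bolker and Roth, 1980).

Let $O$ be the orbit of $w_0$ under rigid motions. We claim that $\operatorname{dist}(w,O)^2\le C\|\eta(w)-\eta_0\|_0$ near $w_0$. If not, after rigid motions there is a sequence $w_0+\rho_nu_n\to w_0$ in $C^1$, with $\|u_n\|_0=1$ and $u_n$ orthogonal to $O$ at $w_0$, such that

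$$\rho_nAu_n+\rho_n^2\eta(u_n)=o(\rho_n^2)\quad\text{in }L_2 .$$

Since $\|\rho_nu_n\|_\infty\to0$, we get $Au_n\to0$. By (11), a subsequence converges in $\mathcal X^0$ to a kernel element $u$ with $\beta\ne0$. Then $\eta(u_n)\to\eta(u)$ in $L_1\subset H^{-s}$, so Lemma 1 places $\eta(u)$ in $A\mathcal X^S$. However,

$$\eta(u)=4\beta^2+(\gamma^2-\beta^2)|P-Q|^2+2\beta\gamma\,(P-Q)\cdot T^T(P+Q).$$

The last two terms are in the range of $A$ and the first is not. This proves the claim.

The claim gives $\mathcal Z_0\subset O$ and $\ell\le2$. Since $\dim O=3<\kappa$, we have $\ell\ne1$. So in the sense of Theorems 2(b) and 3(a), the optimal rate for the curves, up to rigid motion, is $n^{-1/4}$, however smooth they are.

**Example 2** (Ordinary PLS can be suboptimal) For an integer $L\ge2$, let

$$\eta=f(x_1)+\theta x_1^m+\theta^Lx_2,\qquad \theta_0=0,\quad f_0(x_1)=x_1^m,$$

and let $\mathcal G$ be the part of $\mathcal H$ in a closed $C^1$ ball about the truth. Here $\|\eta-\eta_0\|_0\asymp|\theta|^L+\|f-f_0+\theta x_1^m\|_0$. So the state is identified and $\ell=L$.

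A minimizer of (3) is consistent in $C^{m-1}$, by Theorem 2(a) and the bound on $J$. It is therefore interior to $\mathcal G$ with probability tending to one. Differentiating (3) along $(\hat\theta+\tau,\hat f-\tau x_1^m)$ gives

$$L\hat\theta^{L-1}\,\frac1n\sum_\nu\big(y_\nu-\eta(\hat{\boldsymbol g};X_\nu)\big)X_{\nu2}=-\lambda\,m!\int_0^1\hat f^{(m)} .$$

The integral converges in probability to $m!$, and the average is $O_p(\delta_n)$. Hence $|\hat\theta|$ is at least of order $\delta_n^{1/(L-1)}$ in probability. For $L>2m+1$ this exceeds $n^{-1/(2L)}$ by a power of $n$, whereas (19) attains $n^{-1/(2L)}$ when $m\ge4$.

**Example 3** (Transversality cannot be dropped) Let $\eta=f_{11}(x_1)\{1+x_2f_{12}(x_1)\}$, with true functions $f_{11}=e^{-1/x_1}$ and $f_{12}=0$. The state is identified, and A.3(iii) fails only on the slice $x_1=0$. Add to $f_{12}$ a bump of height $\tau^{m+1}$ and width $\tau$, supported in $[0,\tau]$. This perturbation tends to zero in $\mathcal H$. It moves the state by a power of $\tau$, but changes $\eta$ by at most $e^{-1/\tau}$. So (15) fails for every $\ell$.
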